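# A Goldstone Theorem and Its Converse for the Gauss–Newton Hessian of Neural Networks With Sub-Gaussian Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-zero Hessian eigenvalues have been attributed to weakly broken symmetries, on the basis of an expansion around linear networks and of numerical experiments. We prove a nonperturbative form of this mechanism, and a converse, for the Gauss–Newton matrix, which is the Hessian at interpolating minima. We assume that the input of each layer is sub-Gaussian and does not collapse. The weights need not be random, and the backpropagated signal may be any polynomially bounded function of the data. At fixed depth and widths of order $N$, a hidden direction whose shift symmetry is broken with strength $\sigma$ then accounts for order $N$ eigenvalues of order $\sigma$. This holds down to inverse-polynomial $\sigma$ and up to constant factors, with at most a logarithmic loss for the leading directions. The proof rests on a noncommutative Khintchine inequality for unbalanced matrices, and an example shows that the resulting factor is optimal. In ReLU networks with bounded spectral norms and a fixed number of outputs, the breaking vanishes at large width if no neuron dominates and influential neurons do not stay at their kinks. A weaker two-sided law holds on every finite training set.

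---

*Introduction—*Most Hessian eigenvalues of a trained network are very small [1,2]. Kühn and Rosenow [3] interpret them as pseudo-Goldstone modes. Continuous symmetries give exact zero modes in a linear network [4–6], and a nonlinearity of strength $\varepsilon$ lifts these to order $\varepsilon^2$. Their experiments indicate that the picture survives at the ReLU point $\varepsilon=1$ and after training, where the expansion has no evident small parameter. This leaves two questions. Does a weakly broken symmetry force a bulk of small eigenvalues at arbitrary weights? And can a large bulk arise without one?

Analytic results on the spectrum mostly concern linear networks [5–7], random weights [8–10], or configurations with discrete symmetry and its breaking [11,12]. For trained networks the standard tool is the Kronecker approximation [13,14], which treats the forward and backward signals of a layer as independent, although both are functions of the same input. Wu *et al.* [15] conjectured that it describes the leading eigenspaces and established this in a limit of random two-layer networks. We know of no earlier two-sided estimate of the bulk that allows arbitrary dependence between the two signals.

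In this Letter we obtain such an estimate for the Gauss–Newton matrix. Apart from a crude bound on the size of the backward signal, we assume only that the forward activations are concentrated and do not collapse. Under these conditions, weak breaking forces a bulk. Conversely, a bulk that contains nearly all modes forces weak breaking of nearly all shift symmetries. We then give conditions under which ReLU is a weak perturbation, and treat finite training sets and shared weights. All proofs are in the End Matter.

*Shift symmetries and their breaking—*Let a model $f(\theta,x)\in\mathbb R^C$ contain weight matrices $W_1,\dots,W_L$. Each is used once, to map a vector $h_l(x)$ to preactivations $z_l=W_lh_l$, possibly plus a bias. The rest of the architecture is arbitrary. For a loss $\ell$ that is convex in the output, define the backward signal

$$\Delta_l=(\partial f/\partial z_l)^\top(\partial_f^2\ell)^{1/2}.$$

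The Gauss–Newton matrix is the quadratic form

$$F(V)=\mathbb E\,\Big|\sum_l\Delta_l^\top V_lh_l\Big|^2 \tag{1}$$

on weight perturbations $V=(V_1,\dots,V_L)$, equipped with the Frobenius norm $\|\cdot\|_F$. It is the Fisher matrix for squared error and softmax cross-entropy. It equals the Hessian when the residual term vanishes, as in the student–teacher models of Ref. [3]. All our results concern $F$. We write $\|\cdot\|$ for the operator norm and pad lists of eigenvalues with zeros.

Suppose that shifting $z_l$ by any vector of a subspace $U$ leaves the output unchanged. Then $W_l\mapsto W_l+V_l$ is a symmetry for every $V_l$ with range in $U$. We call it a *shift symmetry*. In a linear network, $U$ is the kernel of the product of the later weight matrices and has codimension at most $C$. At width $N$, shift symmetries therefore supply all but $O(LNC)$ of the zero modes counted in Ref. [3].

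In a nonlinear network, the breaking along a unit vector $u$ is $u^\top\Sigma_lu$, where

$$\Sigma_l=\mathbb E\,\Delta_l\Delta_l^\top. \tag{2}$$

This is the Gauss–Newton matrix of a bias added to layer $l$, so it has one row per neuron. It tests constant shifts only. A weight perturbation produces the input-dependent shift $V_lh_l(x)$, which can correlate with $\Delta_l(x)$. The problem is to limit the number of perturbations that profit from this correlation.

*One layer: a Goldstone theorem and its converse—*We call a random vector $h$ *$K$-sub-Gaussian* if $\mathbb E\exp[(v\cdot h)^2/K^2]\le2$ for all unit vectors $v$.

**Theorem 1.** *Let $\Delta\in\mathbb R^{M\times C}$ and $h\in\mathbb R^N$ have any joint distribution such that $\|\Delta\|_F\le1$ and $h$ is $K$-sub-Gaussian. Let $F(V)=\mathbb E|\Delta^\top Vh|^2$, and let $\Sigma=\mathbb E\Delta\Delta^\top$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. For $0<t\le1$ and $r\ge2$, put*

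$$d(t)=\operatorname{Tr}\Sigma(\Sigma+t)^{-1},\qquad \kappa=c_0K^2\Big(1+\frac{\log(1/t)}{\log r}\Big), \tag{3}$$

*where $c_0$ is a sufficiently large absolute constant.*

*(a) On a subspace of codimension at most $r\,d(t)$,*

$$F(V)\le\kappa\operatorname{Tr}\big[V^\top(\Sigma+t)V\big].$$

*(b) Suppose that $\sigma_k\ge t$, and that for some $\nu>0$ we have $\mathbb P(|h|^2<\nu N)\le t/2$ and $r\le\nu N/(9\kappa)$. Then*

$$F(V)\ge\tfrac14\nu\sigma_k\|V\|_F^2$$

*on a subspace of dimension at least $\nu kN/(4\kappa)$. Its elements have range in the span of the first $k$ eigenvectors of $\Sigma$.*

The bound on $\Delta$ is a normalization. Take $r=\sqrt N$ and let $t$ be any fixed inverse power of $N$. Then $\kappa$ is a constant, whatever the width $M$.

Part (a) is the Goldstone theorem. If the breaking is at most $t$ on $U$, the corresponding generators have curvature at most $2\kappa t$. The exceptions occupy at most $M\sqrt N$ of the $MN$ dimensions of the layer. Part (b) is the converse: $k$ directions broken with strength at least $\sigma_k$ always produce order $kN$ eigenvalues of at least that order.

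Anisotropic inputs are covered by a change of variables. If $S^{-1/2}h$ is sub-Gaussian, part (a) bounds $F$ by $\kappa(\Sigma+t)\otimes S$ on a subspace of the same codimension. This includes the flat directions caused by low input variance [16].

The proof reduces to the norm of a Gaussian matrix whose row and column variances differ by a factor $r$. The usual noncommutative Khintchine inequality [17] would lose a factor $\log N$. The refinement of Ref. [18] removes such factors under a condition on the covariance of the entries, which we cannot assume. Appendix A shows that the imbalance itself divides the logarithm by $\log r$.

*The factor $\kappa$ is optimal—*Let $h$ be uniform on $\{\pm1\}^N$, let $1\le j\le N^{1/4}$, and put $M=\binom Nj$. Consider the gated layer $f=\Delta^\top Wh$, where $\Delta\in\mathbb R^M$ has entries

$$\Delta_I=M^{-1/2}\prod_{a\in I}h_a,\qquad |I|=j.$$

Then $|\Delta|=1$ and $\Sigma=\mathbf 1/M$. Each product $\Delta_Ih_a$ is a multiple of a monomial of degree $j\pm1$, and these monomials are orthonormal. A monomial of degree $j+1$ arises from $j+1$ pairs $(I,a)$, and one of degree $j-1$ from $N-j+1$ pairs. The nonzero eigenvalues of $F$ are therefore

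$$\frac{j+1}{M}\ \ \text{with multiplicity }\binom N{j+1},\qquad \frac{N-j+1}{M}\ \ \text{with multiplicity }\binom N{j-1}.$$

For $t=1/M$ and $r=\sqrt N$, Eq. (3) gives $\kappa=O(j)$. For large $N$ the first multiplicity exceeds $r\,d(t)$, so part (a) requires a factor of at least $(j+1)/2$. The rank is at most $2MN/(j+1)$, so the count in part (b) also has the optimal order. The second eigenvalue shows that exceptional directions do occur.

*Deep networks: eigenvalues come in multiplets—*Fix $K\ge1$ and the depth $L$. We assume the following for every layer.

- **(H1)** $h_l$ is a $K$-Lipschitz function of a standard Gaussian vector of any dimension.
- **(H2)** $h_l$ and $z_l$ have dimension at most $KN$, and $\operatorname{Tr}\operatorname{Cov}(h_l)\ge N/K$.
- **(H3)** $\|\Delta_l\|_F\le N^K$.

Lipschitz images of Gaussians are an established model of structured data [19]. On such data, with either loss named above, (H1) and (H3) hold for every multilayer network with widths $O(N)$, a Lipschitz activation and bounded spectral norms. It does not matter how the weights were obtained. The trace condition in (H2) excludes collapsed activations.

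Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the full matrix (1), with orthonormal eigenvectors $p_i$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of all the $\Sigma_l$ taken together, and write $\bar h_l=\mathbb Eh_l$. Given $k$, let $U_l$ be spanned by the eigenvectors of $\Sigma_l$ with eigenvalue at most $\sigma_k$. The approximate symmetry subspace is

$$\mathcal G_k=\{V:\ \operatorname{ran}V_l\subset U_l,\ \ V_l\bar h_l=0\ \text{ for all }l\}. \tag{4}$$

Its codimension is at most $(k+L)KN$. Adapting the diagnostic of Ref. [3], we define the overlap $o_i=\|Pp_i\|_F^2$, where $P$ projects onto $\mathcal G_k$.

**Theorem 2.** *Assume (H1)–(H3). There are positive constants $c_1,c_2,N_0$, depending only on $K$ and $L$, such that for $N\ge N_0$ and every $k$ with $\sigma_k\ge N^{-K}$,*

$$\lambda_{\lceil c_1kN\rceil}\ge c_1\sigma_k,\qquad \lambda_{\lceil c_2kN\rceil}\le c_2\,\sigma_k\,\frac{\log N}{\log(k+1)}. \tag{5}$$

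*Moreover, for every $n$ between $N$ and the number of weights,*

$$\frac1n\sum_{i\le n}\lambda_i\,o_i\le c_2\,\sigma_k\log N. \tag{6}$$

For $k\ge N^\eta$, with any fixed $\eta>0$, the ratio of logarithms is bounded. In that range the spectrum of $F$ is the spectrum of the $\Sigma_l$ with each eigenvalue repeated $N$ times, up to constant factors on both axes.

The first inequality in Eq. (5) identifies the origin of a large bulk. Suppose that at most $\beta N^2$ eigenvalues reach $c_1t$, where $t\ge N^{-K}$. Then at most $\beta N/c_1$ of the $\sigma_k$ reach $t$. If the stiff modes are a vanishing fraction of all modes, the strongly broken directions are a vanishing fraction of all hidden directions.

Equation (6) gives the eigenvector signature. Whenever $\lambda_n\gg\sigma_k\log N$, the leading $n$ eigenvectors are on average nearly orthogonal to $\mathcal G_k$.

*Why ReLU breaks the symmetry weakly—*Consider first the two-layer model $f=W_2\,g^{(\varepsilon)}(W_1x)$ of Ref. [3], with standard Gaussian inputs and loss $\frac12|f-y|^2$. The activation has derivative $1-\varepsilon/2+(\varepsilon/2)\operatorname{sgn}z$. Let $\varrho$ be the matrix of cosines between the rows of $W_1$, which we assume nonzero. The Gaussian arcsine formula gives

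$$\Sigma_1=\big(1-\tfrac\varepsilon2\big)^2W_2^\top W_2+\frac{\varepsilon^2}{2\pi}\,(W_2^\top W_2)\circ\arcsin\varrho, \tag{7}$$

where the product $\circ$ and the arcsine act entrywise. After dividing $\Delta_1$ by $\|W_2\|_F$, Theorem 1 applies to the first layer for all such weights, all widths and all $\varepsilon\in[0,1]$.

The first term of Eq. (7) has rank at most $C$. The matrix $(2/\pi)\arcsin\varrho$ is a convex combination of entrywise powers of $\varrho$. By Schur's product inequality, the second term therefore has norm at most

$$\tfrac14\varepsilon^2\,\|\varrho\|\,\max_i|W_2e_i|^2.$$

For bounded $\|\varrho\|$ and readout columns of size $N^{-1/2}$, this is $O(\varepsilon^2/N)$. The inverse width remains a small parameter at $\varepsilon=1$.

A qualitative version holds at any fixed depth. Let $a_{l,i}$ be row $i$ of $W_{l+1}^\top\Delta_{l+1}$, the sensitivity of the output to hidden neuron $i$ of layer $l$. Small individual sensitivities also underlie the transition to linearity of Ref. [20].

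**Theorem 3.** *Consider a sequence of fully connected Leaky-ReLU networks with $\varepsilon\in[0,1]$, squared loss, fixed $L$ and $C$, and $\|W_l\|\le K$. Let the input be a $K$-Lipschitz function of a standard Gaussian vector. Suppose that, along the sequence, every hidden layer satisfies*

$$\mathbb E\max_i|a_{l,i}|^2\to0,\qquad \lim_{s\to0}\ \limsup\ \mathbb E\sum_i|a_{l,i}|^2\,\mathbf 1\{|z_{l,i}|\le s\}=0. \tag{8}$$

*Put $\bar\Delta_l=\mathbb E\Delta_l$. Then $\|\Sigma_l-\bar\Delta_l\bar\Delta_l^\top\|\to0$. On the subspace where $V_l\bar h_l=0$ for all $l$,*

$$F=\bar F+E_1+E_2,\qquad \bar F(V)=\mathbb E\Big|\sum_l\bar\Delta_l^\top V_lh_l\Big|^2, \tag{9}$$

*with $\|E_1\|\to0$ and $\|E_2\|_F=O(1)$.*

Thus at most $C$ directions per layer stay strongly broken, as in a linear network. The form $\bar F$ has an input-independent backward signal and vanishes exactly on the shift generators with range in $\ker\bar\Delta_l^\top$. By the Weyl and Hoffman–Wielandt inequalities, for each $\eta>0$ all but $O(\eta^{-2})$ eigenvalues of the restricted $F$ eventually lie within $\eta$ of those of $\bar F$. The comparison uses the mean backward signal where Ref. [3] uses the product of the weights. In the two-layer Gaussian model the two are proportional.

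*A finite training set—*The empirical measure of a realistic sample is not sub-Gaussian with a useful constant. A weaker law nevertheless holds deterministically, even if the weights were fitted to that sample.

Consider one layer and $n$ pairs $(\Delta_i,h_i)$ with $0\ne h_i\in\mathbb R^N$. Rescale each pair so that $|h_i|^2=N$, moving the factor into $\Delta_i$. This leaves $F$ unchanged. Define $F$, $\Sigma$ and $d(t)$ by sample averages, and define the leverage

$$\omega=\frac1n\max_i\big\|\Delta_i^\top(\Sigma+t)^{-1}\Delta_i\big\|.$$

**Theorem 4.** *Suppose that for each $i$, at most $D$ indices $j$, including $i$ itself, satisfy $(h_i\cdot h_j)^2>\mu N$. Then for every $t>0$,*

$$\frac{N\,d(t)}{1+\mu+DN\omega}\le\operatorname{Tr}F(F+t)^{-1}\le N\,d(t). \tag{10}$$

The middle expression is a smoothed count of the eigenvalues above $t$. It can fall far below the symmetry prediction $Nd(t)$ only if the inputs are strongly aligned or individual samples have large leverage. For Gaussian inputs to the first layer, one can take $D=1$ and $\mu=O(\log n)$ with high probability.

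*Shared weights—*Convolutions and transformer blocks apply one matrix at $T$ positions, so that $F(V)=\mathbb E|\sum_{s\le T}\Delta_s^\top Vh_s|^2$. Assume that $\sum_s\|\Delta_s\|_F^2\le1$ and that the stacked vector $(h_1,\dots,h_T)$ is $K$-sub-Gaussian. Put $\Sigma=\sum_s\mathbb E\Delta_s\Delta_s^\top$.

Theorem 1 then holds with $\log(T/t)$ in place of $\log(1/t)$, and with codimension $rT\,d(t)$ in part (a). In part (b) we require $rT\le\nu N/(9\kappa)$, and $|h|^2$ is replaced by the smallest eigenvalue of the Gram matrix $(h_s\cdot h_{s'})$. Constant factors are retained for $T\le N^{1-\eta}$ and inverse-polynomial $t$, by taking $r=N^{\eta/2}$.

*Conclusion—*When the activations are concentrated and do not collapse, the breaking of shift symmetries controls the Gauss–Newton spectrum from both sides. This places the pseudo-Goldstone picture beyond perturbation theory and beyond random weights. It also shows that the Kronecker approximation counts bulk eigenvalues correctly up to constant factors, without any independence between forward and backward signals.

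The converse counts stiff modes up to a constant factor, so it does not assign every individual zero mode to a shift symmetry. The example above shows that such an assignment is false in general. We have not treated the residual part of the Hessian away from interpolation, nor shown that a given training algorithm preserves (H1)–(H3) or Eq. (8).

---

## References

[1] L. Sagun, U. Evci, V. U. Güney, Y. Dauphin, and L. Bottou, arXiv:1706.04454.

[2] V. Papyan, J. Mach. Learn. Res. **21**(252), 1 (2020).

[3] M. Kühn and B. Rosenow, *Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks*, arXiv:2607.07845.

[4] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins, and H. Tanaka, *Neural mechanics*, ICLR (2021).

[5] A. Bernacchia, M. Lengyel, and G. Hennequin, *Exact natural gradient in deep linear networks and its application to the nonlinear case*, NeurIPS (2018).

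[6] S. P. Singh, G. Bachmann, and T. Hofmann, *Analytic insights into structure and rank of neural network Hessian maps*, NeurIPS (2021).

[7] J. Singh, E. Monzio Compagnoni, and A. Orvieto, arXiv:2607.13631.

[8] J. Pennington and P. Worah, *The spectrum of the Fisher information matrix of a single-hidden-layer neural network*, NeurIPS (2018).

[9] R. Karakida, S. Akaho, and S. Amari, *Universal statistics of Fisher information in deep neural networks*, AISTATS (2019).

[10] Y. Takeishi, M. Iida, and J. Takeuchi, arXiv:2111.15256.

[11] Y. Arjevani and M. Field, arXiv:2008.01805.

[12] Y. Arjevani, arXiv:2610.09919.

[13] T. Heskes, Neural Comput. **12**, 881 (2000).

[14] J. Martens and R. Grosse, *Optimizing neural networks with Kronecker-factored approximate curvature*, ICML (2015).

[15] Y. Wu, X. Zhu, C. Wu, A. Wang, and R. Ge, *Dissecting Hessian*, arXiv:2010.04261.

[16] Y. LeCun, I. Kanter, and S. A. Solla, Phys. Rev. Lett. **66**, 2396 (1991).

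[17] F. Lust-Piquard and G. Pisier, Ark. Mat. **29**, 241 (1991); A. Buchholz, Math. Ann. **319**, 1 (2001).

[18] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. **234**, 419 (2023).

[19] M. E. A. Seddik, C. Louart, M. Tamaazousti, and R. Couillet, *Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures*, ICML (2020).

[20] C. Liu, L. Zhu, and M. Belkin, *On the linearity of large non-linear models*, NeurIPS (2020).

[21] M. Bożejko and R. Speicher, Math. Ann. **300**, 97 (1994).

[22] M. Talagrand, Acta Math. **159**, 99 (1987); R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Secs. 8.5 and 8.6.

---

## End Matter

*Appendix A: A Khintchine inequality for unbalanced matrices—*We decompose Gaussian variables into creation and annihilation operators. Bounding operator-valued sums in this way is classical [21]. The additional observation is that the large and small variances alternate along the ladder of occupation numbers.

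**Lemma 1.** *Let $Y=\sum_a\xi_aA_a$, where the $\xi_a$ are independent standard Gaussians and the $A_a$ are real $m\times M$ matrices. Suppose that, for some $r>1$,*

$$\sum_aA_a^\top A_a\preceq\mathbf 1,\qquad\sum_aA_aA_a^\top\preceq r^{-1}\mathbf 1.$$

*Put $\tau=\sum_a\|A_a\|_F^2$. Then for every integer $p\ge1$,*

$$\mathbb E\operatorname{Tr}(Y^\top Y)^p\le\tau\,4^p\Big(1+\frac p{\log r}\Big)^p. \tag{A1}$$

*Proof.* Let $\mathcal H_k$ be the span of the Hermite polynomials of total degree $k$ in Gaussian $L^2$. Multiplication by $\xi_a$ equals $\partial_a+\partial_a^*$, and $\sum_a\|\partial_a\psi\|^2=k\|\psi\|^2$ on $\mathcal H_k$.

Put $\mathcal E_k=\mathbb R^M\otimes\mathcal H_k$ for even $k$ and $\mathcal E_k=\mathbb R^m\otimes\mathcal H_k$ for odd $k$. Multiplication by

$$\hat Y=\begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix}$$

maps $\mathcal E_k$ into $\mathcal E_{k-1}\oplus\mathcal E_{k+1}$. Its lowering block $R_k:\mathcal E_k\to\mathcal E_{k-1}$ is $\sum_aA_a^\top\otimes\partial_a$ for odd $k$, and $\sum_aA_a\otimes\partial_a$ for even $k$. The raising blocks are the adjoints.

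Write $R_k$ as a row of matrices times a column of derivatives. The column has norm $\sqrt k$ and the hypotheses bound the row, so

$$\|R_k\|^2\le k\quad(k\text{ odd}),\qquad \|R_k\|^2\le k/r\quad(k\text{ even}).$$

Also $\|R_1\|_F^2=\tau$.

The left side of Eq. (A1) is the trace of $\hat Y^{2p}$ over $\mathcal E_0$. It expands into at most $4^p$ terms, one for each nearest-neighbor path of length $2p$ on the nonnegative integers from $0$ to $0$. Each term has the form $\operatorname{Tr}(R_1ZR_1^*)$ and is at most $\tau\|Z\|$ in absolute value.

If the path has maximal height $k$, every factor of $Z$ has norm at most $\sqrt k$. For each even $j\le k$, both $R_j$ and $R_j^*$ occur in $Z$. Hence

$$\|Z\|\le k^p\,r^{-\lfloor k/2\rfloor}\le\big(k\,r^{-(k-1)/(2p)}\big)^p.$$

Finally, $k\,e^{-\beta(k-1)}\le1+1/(e\beta)$ for $k\ge1$ and $\beta>0$. Taking $\beta=(\log r)/(2p)$ proves the claim. ∎

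We pass from Gaussian to sub-Gaussian vectors with Talagrand's comparison theorem [22]. It states that if $h$ is $K$-sub-Gaussian and $\mathcal T$ is a bounded symmetric set, then with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in\mathcal T}v\cdot h\le cK\Big(\mathbb E\sup_{v\in\mathcal T}v\cdot\xi+u\sup_{v\in\mathcal T}|v|\Big).$$

Here $\xi$ is standard Gaussian and $c$ is absolute. For $q\ge1$, the $L^q$ norm of $\sup_{\mathcal T}v\cdot\xi$ is at least its mean, and at least a constant times $\sqrt q\sup_{\mathcal T}|v|$. Integrating the tail therefore gives, for every matrix-valued linear map $Y$,

$$\big(\mathbb E\|Y(h)\|^q\big)^{1/q}\le c'K\big(\mathbb E\|Y(\xi)\|^q\big)^{1/q}, \tag{A2}$$

with $c'$ absolute.

*Appendix B: Proof of Theorem 1—*Both parts follow from one bound on sums of eigenvalues.

**Lemma 2.** *Let $h,t,r,\kappa$ be as in Theorem 1. Let $\Delta'$ be jointly distributed with $h$ and satisfy*

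$$\mathbb E\Delta'\Delta'^\top\preceq\mathbf 1,\qquad \|\Delta'\|_F^2\le1/t.$$

*Put $d=\mathbb E\|\Delta'\|_F^2$ and $F'(V)=\mathbb E|\Delta'^\top Vh|^2$. For every integer $n>rd$, the $n$ largest eigenvalues of $F'$ sum to at most $\kappa n$.*

*Proof.* The average of the $n$ largest eigenvalues does not increase with $n$, so it suffices to treat $n=m:=\lfloor rd\rfloor+1$. Take any orthonormal family of at most $m$ matrices $V_\alpha$, and put

$$Q=\sum_\alpha V_\alpha V_\alpha^\top,\qquad\Lambda=Q+r\mathbf 1.$$

Then $\operatorname{Tr}Q\le m$. Let $Y(h)$ be the matrix with rows $(\Lambda^{-1/2}V_\alpha h)^\top$. We have

$$\sum_\alpha|\Delta'^\top V_\alpha h|^2=\|Y(h)\Lambda^{1/2}\Delta'\|_F^2\le\|Y(h)\|^2\,w, \tag{B1}$$

where $w=\operatorname{Tr}(\Delta'^\top\Lambda\Delta')$. This holds pointwise, which is why no independence is needed. The weight $w$ satisfies

$$\mathbb Ew\le\operatorname{Tr}Q+rd\le2m,\qquad w\le\frac{m+r}t\le\frac{2mr}t.$$

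For standard Gaussian $\xi$,

$$\mathbb E\,Y(\xi)^\top Y(\xi)=\Lambda^{-1/2}Q\Lambda^{-1/2}\preceq\mathbf 1,$$

$$\mathbb E\,Y(\xi)Y(\xi)^\top=\big(\operatorname{Tr}V_\alpha^\top\Lambda^{-1}V_\beta\big)_{\alpha\beta}\preceq r^{-1}\mathbf 1.$$

The second bound uses orthonormality. Since $d\le1/t$, the common trace of these matrices satisfies $\tau\le m/r\le d+\frac12\le r/t$.

Choose $p=\lceil\log(r/t)\rceil$, so that $(r/t)^{1/p}\le e$. Hölder's inequality, Eq. (A2) and Lemma 1 give

$$\begin{aligned}\mathbb E\|Y(h)\|^2w&\le\big(\mathbb E\|Y(h)\|^{2p}w\big)^{1/p}(\mathbb Ew)^{1-1/p}\\&\le2em\,\big(\mathbb E\|Y(h)\|^{2p}\big)^{1/p}\\&\le8e^2(c'K)^2\,m\Big(1+\frac p{\log r}\Big).\end{aligned}$$

Since $r\ge2$, this is at most $\kappa m$ for a suitable $c_0$. Choosing the $V_\alpha$ in Eq. (B1) to be the leading eigenvectors completes the proof. ∎

*(a) Upper bound.* Put $\Gamma=(\Sigma+t)^{-1/2}$. Lemma 2 applies to $\Delta'=\Gamma\Delta$, with $d=d(t)$. Hence at most $r\,d(t)$ eigenvalues of $F'$ exceed $\kappa$. If $V'$ is orthogonal to their eigenvectors and $V=\Gamma V'$, then

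$$F(V)=F'(V')\le\kappa\|V'\|_F^2=\kappa\operatorname{Tr}[V^\top(\Sigma+t)V].$$

*(b) Lower bound.* Let $u_1,\dots,u_k$ be the leading eigenvectors of $\Sigma$, and let $\Gamma_k$ have rows $\sigma_j^{-1/2}u_j^\top$. Then $\Delta'=\Gamma_k\Delta$ satisfies $\mathbb E\Delta'\Delta'^\top=\mathbf 1_k$ and $\|\Delta'\|_F^2\le1/t$. The form $F'$ acts on a space of dimension $kN$, and

$$\operatorname{Tr}F'=\mathbb E\,\|\Delta'\|_F^2|h|^2\ge\nu N\Big(k-\frac1t\cdot\frac t2\Big)\ge\frac{\nu kN}2.$$

Let $n_*$ count the eigenvalues of $F'$ that are at least $\nu/4$, and put $m=\lfloor rk\rfloor+1$. Lemma 2 gives

$$\operatorname{Tr}F'\le\kappa\max(m,n_*)+\frac{\nu kN}4.$$

Thus $\max(m,n_*)\ge\nu kN/(4\kappa)$. By hypothesis $m\le2rk<\nu kN/(4\kappa)$, so the maximum is $n_*$. For $V'$ in the corresponding eigenspace, the matrix $V=\Gamma_k^\top V'$ has the stated range and satisfies

$$F(V)=F'(V')\ge\tfrac14\nu\|V'\|_F^2\ge\tfrac14\nu\sigma_k\|V\|_F^2.\qquad∎$$

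*Shared weights.* Stack the $\Delta'_s$, and assume $\sum_s\mathbb E\Delta_s'\Delta_s'^\top\preceq\mathbf 1$ in Lemma 2. Take $m=\lfloor rTd\rfloor+1$ and $\Lambda=Q+rT\mathbf 1$. Let row $\alpha$ of $Y$ be the concatenation over $s$ of $(\Lambda^{-1/2}V_\alpha h_s)^\top$, and put $w=\sum_s\operatorname{Tr}(\Delta_s'^\top\Lambda\Delta_s')$.

The two variance bounds and $\mathbb Ew\le2m$ are unchanged. Now $\tau\le rT/t$ and $w\le2mrT/t$, so we choose $p=\lceil\log(rT/t)\rceil$. The lemma follows for $n>rTd$. The trace bound in part (b) follows from

$$\Big\|\sum_s\delta_sh_s^\top\Big\|_F^2\ge\lambda_{\min}(h_s\cdot h_{s'})\sum_s|\delta_s|^2,$$

applied to each column of the stacked $\Delta'$. The remaining steps are the same.

*Appendix C: Proof of Theorem 2—*Constants here depend only on $K$ and $L$. Put $\tilde h_l=h_l-\bar h_l$ and $\tilde F_l(V_l)=\mathbb E|\Delta_l^\top V_l\tilde h_l|^2$. If $V_l\bar h_l=0$ for all $l$, then

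$$F(V)\le L\sum_l\tilde F_l(V_l). \tag{C1}$$

If in addition only one $V_l$ is nonzero, then $F(V)=\tilde F_l(V_l)$.

By (H1) and Gaussian concentration, $\tilde h_l$ is $O(K)$-sub-Gaussian, and the Gaussian Poincaré inequality gives $\operatorname{Cov}(h_l)\preceq K^2\mathbf 1$. With (H2), the dimension $N_l$ of $h_l$ lies between $N/K^3$ and $KN$. The function $|\tilde h_l|$ is $K$-Lipschitz and has mean at least $(N/K-K^2)^{1/2}$. For $\nu=1/(4K^2)$ and large $N$, it follows that

$$\mathbb P(|\tilde h_l|^2<\nu N_l)\le e^{-cN}.$$

We apply Theorem 1 to the pairs $(N^{-K}\Delta_l,\tilde h_l)$, with $t=N^{-2K}\sigma_k\in[N^{-3K},1]$.

*(i) Lower bound.* Some $\Sigma_l$ has $k'=\lceil k/L\rceil$ eigenvalues that are at least $\sigma_k$. With $r=\sqrt N$ we have $\kappa=O(1)$, and the hypotheses of part (b) hold for large $N$. We obtain a subspace of dimension at least $ck'N$ on which $\tilde F_l\ge\nu\sigma_k/4$. Its elements have range in a fixed space of dimension $k'$, so imposing $V_l\bar h_l=0$ costs at most $k'$ dimensions. The min–max principle gives the first inequality in Eq. (5).

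*(ii) Upper bound.* Take $r=k+1$. Since $k\le LKN$, we have $\kappa=O(\log N/\log(k+1))$. In each layer $d(t)\le KN$. Intersect $\mathcal G_k$ with the subspaces of part (a). The intersection has codimension at most

$$(k+L)KN+(k+1)LKN=O(kN).$$

On it, Eq. (C1) gives $F(V)\le2L\kappa\sigma_k\|V\|_F^2$. The min–max principle gives the second inequality.

*(iii) Overlaps.* Take $r=2$, so that $\kappa=O(\log N)$ and $r\,d(t)\le2KN$. On $U_l$ we have $\Sigma_l+\sigma_k\preceq2\sigma_k$. Apply Lemma 2 after the change of variables in part (a). It shows that the $n$ largest eigenvalues of $\tilde F_l$, restricted to $\mathcal G_k$, sum to at most $2\kappa\sigma_k\max(n,2KN+1)$.

By Eq. (C1), for $n\ge N$ the $n$ largest eigenvalues of $PFP$ sum to $O(n\sigma_k\log N)$. The matrix $P\big(\sum_{i\le n}\lambda_ip_ip_i^\top\big)P$ has rank at most $n$ and is bounded above by $PFP$. Its trace is $\sum_{i\le n}\lambda_io_i$, which proves Eq. (6). ∎

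*Appendix D: Proof of Theorem 3—*All $h_l$ and $z_l$ are $O(1)$-Lipschitz functions of the Gaussian vector $\xi$, and $\|\Delta_l\|_F=O(1)$.

*(i) Fluctuations of the backward signal.* Fix an output coordinate and let $\delta_l$ be the corresponding column of $\Delta_l$. We claim that for every $\eta>0$ there are bounded Lipschitz maps $\phi_l(\xi)$ with

$$\limsup\mathbb E|\delta_l-\phi_l|^2\le\eta,\qquad\limsup\mathbb E\|\nabla\phi_l\|^2\le\eta. \tag{D1}$$

This holds for $l=L$, where $\delta_L$ is constant. Suppose that it holds for $l+1$, and choose $\phi_{l+1}$ with tolerance $\eta'$. Put $a=W_{l+1}^\top\delta_{l+1}$ and $a'=W_{l+1}^\top\phi_{l+1}$.

Let $\psi_s$ agree with the derivative of the activation outside $[-s,s]$ and interpolate linearly inside. Set $\phi_l=\psi_s(z_l)\circ a'$. Then

$$\mathbb E|\delta_l-\phi_l|^2\le2\,\mathbb E\sum_ia_i^2\,\mathbf 1\{|z_{l,i}|\le s\}+2\,\mathbb E|a-a'|^2,$$

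$$\|\nabla\phi_l\|\le\frac cs\Big(\max_i|a_i|+|a-a'|\Big)+K\|\nabla\phi_{l+1}\|.$$

We have $\limsup\mathbb E|a-a'|^2\le K^2\eta'$. By Eq. (8), choosing first $s$ and then $\eta'$ small enough proves Eq. (D1) for $l$.

For any unit vector $u$, the Poincaré inequality now gives

$$\operatorname{Var}(u\cdot\delta_l)\le2\,\mathbb E|\delta_l-\phi_l|^2+2\,\mathbb E\|\nabla\phi_l\|^2.$$

The right side does not depend on $u$, and $\eta$ is arbitrary. Summing over the $C$ outputs yields $\|\Sigma_l-\bar\Delta_l\bar\Delta_l^\top\|\to0$.

*(ii) Decomposition.* Stack the $\Delta_l$ into $\Delta$ and the $\tilde h_l$ into $\tilde h$. Put $B=\Delta\Delta^\top$ and $S=\mathbb E\tilde h\tilde h^\top$. On the subspace in the theorem, $F$ is the restriction of $\mathbb E[B\otimes\tilde h\tilde h^\top]$ to block-diagonal perturbations.

The Poincaré inequality gives $\|S\|=O(1)$ and, for every matrix $A$,

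$$\operatorname{Var}(\tilde h^\top A\tilde h)\le c\,\mathbb E|(A+A^\top)\tilde h|^2\le c''\|A\|_F^2.$$

For a bounded scalar random variable $\varphi$, take $A=\mathbb E[\varphi(\tilde h\tilde h^\top-S)]$. Then $\|A\|_F^2=\operatorname{Cov}(\varphi,\tilde h^\top A\tilde h)$, and Cauchy–Schwarz gives $\|A\|_F^2\le c''\mathbb E\varphi^2$. Summing over the entries $\varphi$ of $B$,

$$\big\|\mathbb E[B\otimes\tilde h\tilde h^\top]-\mathbb EB\otimes S\big\|_F^2\le c''\,\mathbb E\|B\|_F^2=O(1).$$

The restriction of this difference is $E_2$. The restriction of $\bar\Delta\bar\Delta^\top\otimes S$ is $\bar F$. The remainder $E_1$ is the restriction of $(\mathbb EB-\bar\Delta\bar\Delta^\top)\otimes S$. Its first factor is positive semidefinite, and its $L$ diagonal blocks tend to zero in norm by (i). Hence $\|E_1\|\to0$. ∎

*Appendix E: Proof of Theorem 4—*We have $F=n^{-1}\sum_i\Delta_i\Delta_i^\top\otimes h_ih_i^\top$. Averaging $F$ over orthogonal conjugations of the second factor gives $\Sigma\otimes\mathbf 1_N$. The function $F\mapsto\operatorname{Tr}F(F+t)^{-1}$ is concave and invariant under conjugation, so Jensen's inequality gives the upper bound.

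For the lower bound, put $\Gamma=(\Sigma+t)^{-1/2}$, $G=\Gamma\otimes\mathbf 1_N$, $F'=GFG$ and $B_i=\Gamma\Delta_i\Delta_i^\top\Gamma$. Write $d=d(t)$. Then $\operatorname{Tr}F'=Nd$ and $\|B_i\|\le n\omega$. The mean of the $B_i$ is bounded by the identity and has trace $d$. Splitting the pairs $(i,j)$ according to whether $(h_i\cdot h_j)^2$ exceeds $\mu N$ gives

$$\operatorname{Tr}F'^2=\frac1{n^2}\sum_{i,j}\operatorname{Tr}(B_iB_j)\,(h_i\cdot h_j)^2\le\mu Nd+DN^2\omega d.$$

Set $Z=F^{1/2}G^2$. By Cauchy–Schwarz,

$$(Nd)^2=\big(\operatorname{Tr}ZF^{1/2}\big)^2\le\operatorname{Tr}\big[F(F+t)^{-1}\big]\;\operatorname{Tr}\big[Z(F+t)Z^\top\big].$$

Since $tG^2\preceq\mathbf 1$, the last factor satisfies

$$\operatorname{Tr}\big[Z(F+t)Z^\top\big]=\operatorname{Tr}F'^2+t\operatorname{Tr}(FG^4)\le Nd\,(\mu+DN\omega+1).$$

For $d>0$ this proves Eq. (10), and for $d=0$ all its terms vanish. ∎
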